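\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PD}{\mathcal{P}_D}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\tri}{\mathrm{tri}}

\begin{document}

\title{Exponential Separation of Heterogeneous Networks from Networks of General Curved Quadratic Neurons with Unrestricted Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liao \textit{et al.} constructed a function on $\R^d$ that is easy for a one-hidden-layer network mixing conventional and quadratic neurons, but exponentially hard for either type alone. Their quadratic lower bound covers only neurons of the form $\sigma(a|x|^2+b)$, whose sums are always radial. We prove the separation against quadratic neurons with linear terms, interaction terms and different centers, subject to a scale-invariant condition that keeps them from degenerating. The inputs are standard Gaussian, and the weights may be arbitrarily large. A heterogeneous ReLU network with $O(\sqrt d)$ neurons computes a function for which both homogeneous types need $e^{\Omega(d)}$ neurons to reach squared error $1/4$. With $O(d)$ neurons, the lower bounds become $d^{\Omega(d)}$, which is optimal for the quadratic type up to the constant in the exponent. The quadratic lower bound holds for every piecewise polynomial activation, and it fails for every other piecewise smooth one. The main tool is a theorem that reduces unrestricted coefficients to polynomial size without introducing new quadrics.
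\end{abstract}

\noindent\textbf{\textit{Impact Statement}---}A quadratic neuron can imitate a conventional one by switching off its quadratic terms. We show that a shallow ReLU network whose neurons all remain curved can need exponentially many of them to do the work of one conventional neuron. The advantage of mixing neuron types therefore persists against a rich quadratic class.

\section{Introduction}

The efficiency of a neural network depends on its neurons as well as on its architecture. A \textit{conventional neuron} applies an activation to an affine function, and a \textit{quadratic neuron} \cite{fan18} applies it to a quadratic polynomial. A network containing both is called \textit{heterogeneous}.

The main theorem of Liao \textit{et al.} \cite{liao} supports such networks. It gives a measure and a function on $\R^d$ that a one-hidden-layer heterogeneous network approximates with $O(d^{3.75})$ neurons, while a purely conventional or purely quadratic one needs $e^{\Omega(d)}$. However, the quadratic networks in that theorem are
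\begin{equation}
\sum_j a_j\,\sigma(b_j|x|^2+c_j). \label{eq:concentric}
\end{equation}
These functions are radial, so they miss a non-radial target at every width. The lower bound says nothing once the centers can move or interaction terms are present.

Some restriction on the quadratic neurons is unavoidable because, as Remark 1 of \cite{liao} observes, they can degenerate into conventional ones. The question is whether neurons that do \emph{not} degenerate can cooperate to imitate a conventional neuron. Symmetry no longer prevents this, and large weights allow cancellations among nearly identical neurons. We find that the answer depends on the activation: polynomially many neurons suffice for the sigmoid, whereas exponentially many are needed for the ReLU. Our contributions are as follows.

\begin{enumerate}
\item We extend the separation from \eqref{eq:concentric} to all curved quadratic neurons, with unrestricted weights and any piecewise polynomial activation (Theorems \ref{thm:main} and \ref{thm:core}). The measure is the standard Gaussian, and the heterogeneous width drops from $O(d^{3.75})$ to $O(\sqrt d)$.
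\item We show that every such network of bounded norm is close to a piecewise polynomial function with the same quadrics and polynomially bounded coefficients (Theorem \ref{thm:reduce}).
\item We give a matching upper bound on the exponent, and show that the assumptions on the curvature and on the activation cannot be dropped (Section \ref{sec:ablation}).
\end{enumerate}

\section{Related Works}

\textbf{Lower bounds for conventional networks.} Eldan and Shamir \cite{es} proved that a radial function can require exponential width in one hidden layer, under a heavy-tailed measure. Fan \textit{et al.} \cite{fan20} used this to separate quadratic from conventional networks, which is one half of the theorem in \cite{liao}. Lower bounds on compact domains with exponentially bounded weights appear in \cite{daniely,srv}. Safran \cite{safran} and Zhu and Ren \cite{zr} allow unrestricted weights. For Gaussian inputs and radial targets, Bortolotto \textit{et al.} \cite{bgo} proved an exponential bound when the norms of the neurons are subexponential, and \cite{zr} reports that this restriction has since been removed. We therefore claim no novelty for the hardness of radial functions. All these works bound networks whose first layer is affine, and for such networks an inner-product function is easy.

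\textbf{Lower bounds for quadratic networks.} In the opposite direction, the only exponential lower bound we know for an inner-product target is that of \cite{liao} for the class \eqref{eq:concentric}. This is the half that we improve. We keep the idea of \cite{liao} of adding an inner-product function to a radial one.

\textbf{Unrestricted weights.} The discriminator method \cite{hajnal} bounds the correlation of each neuron with a test function and then sums, so it needs bounded coefficients. Vardi and Shamir \cite{vs} reduce the weights of a ReLU network at the price of extra depth. Closest to our method, Zhu and Ren \cite{zr} bound the correlation of a conventional ReLU network in terms of the norm of the whole network, by reading its affine pieces along translated lines. We also recover jumps from one-dimensional restrictions. Our boundaries are quadrics, which can be singular or very small, and our jumps are polynomials of any fixed degree. To handle them, we prove an anticoncentration inequality on the level sets of a quadratic. The restriction of polynomials to Gaussian arcs is a known device; see Kane \cite{kane}.

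\section{Power of Heterogeneous Networks}

\textbf{Curved quadratic neuron.} A quadratic neuron computes $\sigma(Q(x))$, where $Q(x)=x^\top Ax+w\cdot x+b$ and $A$ is symmetric. Let $s_1(A)\ge\dots\ge s_d(A)$ be the singular values of $A$. For $k\le d$ and $0<\kappa\le1$, we call $Q$ and the neuron \textit{$(k,\kappa)$-curved} if $A\ne0$ and
\begin{equation}
s_k(A)\ \ge\ \kappa\max\{s_1(A),\,|w|/\sqrt d\}. \label{eq:curved}
\end{equation}
Here $\sqrt d$ is the typical length of an input. The condition is unaffected by rescaling $Q$, changing $b$, or replacing $x$ by $-x$. For example, $|x-z|^2+b$ is $(d,\kappa)$-curved whenever $|z|\le\sqrt d/(2\kappa)$. The standard pre-activation of \cite{fan18,liao},
\[
(w^r\cdot x+b^r)(w^g\cdot x+b^g)+\textstyle\sum_i w^b_ix_i^2+c,
\]
is $(k,\kappa)$-curved whenever $k+2$ of the numbers $|w_i^b|$ are nonzero and at least the right side of \eqref{eq:curved}, since the product contributes a matrix of rank at most two.

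\textbf{Preliminaries and assumptions.} i) $\gamma$ is the standard Gaussian measure on $\R^d$, $X\sim\gamma$, $\|\cdot\|_p$ is the norm of $L_p(\gamma)$, and $\|\cdot\|=\|\cdot\|_2$. ii) $\PD$ is the space of real polynomials of degree at most $D$. iii) A network of width $N\ge1$ is $a_0+\sum_{j=1}^Na_j\sigma(Q_j(x))$. It is conventional if all $Q_j$ are affine, and $(k,\kappa)$-curved if all $Q_j$ are $(k,\kappa)$-curved. No bound is placed on the size or precision of the parameters. iv) As in \cite{liao}, activations are measurable and grow at most polynomially. A piecewise polynomial activation has finitely many pieces and may be discontinuous. v) Let $\tri(t)=\frac2\pi\arcsin(\sin t)$ be the triangle wave. For $\lambda\ge20$, set
\[
\psi(t)=\tri(\lambda t)\,\one\{|\lambda t|\le\pi\lceil10\lambda/\pi\rceil\},\qquad Y(x)=\frac{|x|^2-d}{\sqrt{2d}}.
\]
The function $\psi$ is odd, $\lambda$-Lipschitz and bounded by $1$. Our target is
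\[
g=g_{ip}+g_r,\qquad g_{ip}(x)=\psi(x_1),\qquad g_r(x)=\psi(Y(x)).
\]

\begin{theorem}[Main]\label{thm:main}
There is a universal constant $c>0$, and for each piecewise polynomial $\sigma$ there are constants $c_\sigma,k_\sigma>0$, such that for all $d\ge4$ and $\lambda\ge20$:
\begin{enumerate}
\item For any activation, a conventional network $f_1$ with $\|f_1-g\|^2\le1/4$ has width
\[
N\ \ge\ \frac{c}{\lambda^2}\Big(1+\frac{\lambda^2}{2d}\Big)^{d/2}.
\]
\item For piecewise polynomial $\sigma$, $k_\sigma\le k\le d$ and $0<\kappa\le1$, a $(k,\kappa)$-curved network $f_2$ with $\|f_2-g\|^2\le1/4$ has width
\[
N\ \ge\ \frac{c\,\kappa}{d\lambda}\Big(1+\frac{\kappa^2\lambda^2}{d}\Big)^{c_\sigma k}.
\]
This remains true if any even function in $L_2(\gamma)$ may be added to $f_2$ at no cost, in particular any network \eqref{eq:concentric} with any activation.
\item A heterogeneous ReLU network with at most $7\lambda$ conventional neurons and at most $7\lambda$ neurons of the form \eqref{eq:concentric} equals $g$.
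\end{enumerate}
\end{theorem}

\textbf{The sketch of proof} (Table \ref{tab:sketch}). An approximant of $g$ must correlate with both $e^{i\lambda x_1}$ and $e^{i\lambda Y}$. Theorem \ref{thm:core} rules out the first correlation for narrow curved networks, and Theorem \ref{thm:radial} rules out the second for narrow conventional networks. Both estimates are in terms of the norm of the whole network.

\textbf{Remark 1.} Fix $\kappa$ and take $k\ge d/2$. The choices $\lambda=\log d$, $\sqrt d$ and $d$ give heterogeneous widths $O(\log d)$, $O(\sqrt d)$ and $O(d)$. The corresponding homogeneous widths are $e^{\Omega(\log^2d)}$, $e^{\Omega(d)}$ and $d^{\Omega(d)}$. The choice $\lambda=\sqrt d/\kappa$ gives a polynomial versus exponential gap even for $\kappa=1/\mathrm{poly}(d)$.

The upper bounds in \cite{liao,es} use an activation for which $O(RL/\epsilon)$ neurons uniformly $\epsilon$-approximate every $L$-Lipschitz function on $\R$ that is constant outside $[-R,R]$. Applying this property to $\psi$ gives item 3 for any such activation, with error $\epsilon$ and $O(\lambda/\epsilon)$ neurons. Thus Theorem \ref{thm:main} contains the separation stated in \cite{liao}.

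\begin{table}[htbp]
\centering
\caption{Widths needed when $\lambda=\sqrt d$, $k\ge d/2$ and $\kappa$ is fixed, with the ReLU.}\label{tab:sketch}
\begin{tabular}{lcccc}
\toprule
 & target & conventional & curved quadratic & heterogeneous\\
\midrule
Theorem \ref{thm:core} & $g_{ip}$ & $O(\sqrt d)$ & $e^{\Omega(d)}$ & --\\
Theorem \ref{thm:radial} & $g_r$ & $e^{\Omega(d)}$ & $O(\sqrt d)$ & --\\
Theorem \ref{thm:main} & $g_{ip}+g_r$ & $e^{\Omega(d)}$ & $e^{\Omega(d)}$ & $O(\sqrt d)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:core}
Let $\sigma$ be piecewise polynomial. There are $c_\sigma,k_\sigma>0$ such that, for $k\ge k_\sigma$ and $\lambda\ge1$, every $(k,\kappa)$-curved network $f_2$ of width $N$ satisfies
\[
\big|\E[f_2(X)e^{i\lambda X_1}]\big|\ \le\ \frac{Nd\lambda}{\kappa}\Big(1+\frac{\kappa^2\lambda^2}{d}\Big)^{-c_\sigma k}\|f_2\|.
\]
\end{theorem}

\begin{theorem}\label{thm:radial}
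There is a universal $C$ such that, for $\lambda\ge1$, every conventional network $f_1$ of width $N$ satisfies
\[
\big|\E[f_1(X)e^{i\lambda Y(X)}]\big|\ \le\ \Big[\frac1{200}+C\lambda\sqrt N\Big(1+\frac{\lambda^2}{2d}\Big)^{-d/4}\Big]\|f_1\|.
\]
\end{theorem}

\begin{proof}
We combine a low-degree projection, as in \cite{daniely}, with a rank estimate; a related use of rank appears in \cite{zr}. Put $t=\lambda/\sqrt{2d}$, $F(x,y)=f_1((x+y)/\sqrt2)$ and $K(x,y)=e^{it|x+y|^2/2}$. Under $\gamma\otimes\gamma$ we have $\|F\|=\|f_1\|$, and the left side equals $|\E FK|$.

Let $\Pi$ be the orthogonal projection, in the variable $x$, onto polynomials of degree less than $n=\lceil(200\lambda)^2\rceil$. The Hermite expansion gives
\[
\|K-\Pi K\|^2\le\E|\nabla_xK|^2/n=\lambda^2/n\le200^{-2}.
\]
The projection $\Pi$ maps a function of $v\cdot x$ to a polynomial in $v\cdot x$. Hence the integral operator on $L_2(\gamma)$ with kernel $\Pi F$ has rank at most $Nn$, and trace norm at most $\sqrt{Nn}\|f_1\|$. It follows that
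\[
|\E FK|\le\big(1/200+\sqrt{Nn}\,\|K\|_{\rm op}\big)\|f_1\|.
\]
Up to unitary multiplications, $K$ is the $d$-th tensor power of the operator $K_1$ with kernel $e^{itxy}$ on the line. The kernel of $K_1^*K_1$ is $e^{-t^2(x-y)^2/2}$. If $\beta>0$ solves $\beta+\beta^2=t^2$, Gaussian integration shows that $e^{-\beta x^2/2}$ is an eigenfunction with eigenvalue $(1+\beta)^{-1}\le(1+t^2)^{-1/2}$. This eigenfunction is positive, so the Schur test gives $\|K\|_{\rm op}\le(1+t^2)^{-d/4}$.
\end{proof}

Theorem \ref{thm:core} rests on the following result.

\begin{theorem}[Coefficient reduction]\label{thm:reduce}
For every $D\ge2$ there are $k_0$ and $C$ with the following property. Let
\[
f=P_0+\sum_{j=1}^NP_j\one\{Q_j>0\},\qquad \|f\|\le1,
\]
where $P_j\in\PD$ and every $Q_j$ is $(k_0,\kappa)$-curved. For each $0<\epsilon\le1/2$ there are $S_0,\dots,S_N\in\PD$ with
\[
\max_j\|S_j\|\le\Big(\frac{Nd}{\kappa\epsilon}\Big)^C,\qquad
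\Big\|f-S_0-\sum_{j=1}^NS_j\one\{Q_j>0\}\Big\|_1\le\epsilon.
\]
\end{theorem}

\textbf{The key idea of coefficient reduction.} The $P_j$ can be arbitrarily large when several quadrics nearly coincide. We therefore merge nearby quadrics into clusters. At most points of a cluster, its total jump can be read from the values of $f$ on a short arc (Lemma \ref{lem:jump}). A polynomial that is small at most points of a quadric is small on all of its regular part (Lemma \ref{lem:level}), so the jump is also controlled where clusters cross. A finite difference then bounds the error of merging.

\textbf{Conventions for Theorem \ref{thm:reduce}.} Put
\[
T=T_0\,\frac{Nd}{\kappa\epsilon},\qquad \delta=T^{-a}.
\]
The constants $a$, $k_0$, $T_0$ depend only on $D$ and are chosen sufficiently large, in this order. We write $u\lesssim v$ if $u\le T^Cv$, where $C$ depends on $D$ but \emph{not} on $a,k_0,T_0$. In particular, $N,d\lesssim1$. We use three facts about polynomials of degree at most $n$, where $n$ is bounded in terms of $D$.

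\begin{itemize}
\item[(P1)] The Carbery--Wright inequality \cite{cw}: if $P\neq0$, then $\gamma(|P|\le\theta\|P\|)\le C_n\theta^{1/n}$ for all $\theta>0$. Thus $\|P\|\le C_n'M$ whenever $|P|\le M$ on a set of measure at least $1/4$.
\item[(P2)] By (P1) and a union bound, any three polynomials simultaneously satisfy $|P(u)|\ge c_n\|P\|$ on a subset of $\{|u|\le T\}$ of measure at least $1/2$. In particular, $\|PP'\|\gtrsim\|P\|\|P'\|$.
\item[(P3)] The norms $\|P\|_2$ and $\|P\|_4$, the largest coefficient of $P$, and $\sup_{|u|\le1}|P(u)|$ agree up to factors $C_nd^{C_n}$. Indeed, there are at most $(d+1)^n$ monomials or Hermite polynomials, each involving at most $n$ variables. Hence translation by a vector of length $\lesssim1$ changes $\|P\|$ by a factor $\lesssim1$.
\end{itemize}

For a quadratic $P$ with matrix $A$ and linear part $w$, we have $\|P\|^2=(\E P)^2+2\|A\|_F^2+|w|^2$. Write $x(s)=x\cos s+h\sin s$ for the arc from $x$ towards $h$. If $|x|,|h|\le T$, this arc stays in $\Omega=\{|y|\le2T\}$, and
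\begin{equation}
\sup_\Omega|P|\le5T^2\|P\|,\quad \sup_\Omega|\nabla P|\le5T\|P\|,\quad
\Big|\frac{d^m}{ds^m}P(x(s))\Big|\le12T^2\|P\|\quad(m=1,2). \label{eq:size}
\end{equation}
If $x$ and $h$ are independent with law $\gamma$, then each $x(s)$ has law $\gamma$.

Call a quadratic $Q$ \textit{normalized} if $\|Q\|=1$ and $s_{k_0}(A)\ge T^{-3}$. For such $Q$, define
\[
G(Q)=\{x:\ |x|\le T,\ |\nabla Q(x)|\ge T^{-4}\}.
\]
In an eigenbasis of $A$, at least $k_0$ coordinates of $\nabla Q(X)$ are independent Gaussians of standard deviation at least $2T^{-3}$. Each lies in $[-T^{-4},T^{-4}]$ with probability at most $1/(2T)$. Also, $\gamma(|x|>T)\le2^{d/2}e^{-T^2/4}\le T^{-4k_0}$. Therefore
\begin{equation}
\gamma(G(Q)^c)\le T^{-k_0}. \label{eq:good}
\end{equation}

\begin{lemma}\label{lem:level}
Let $Q$ be normalized, $G=G(Q)$ and $P\in\PD$. Let $M(t)$ be either of the following:
\begin{itemize}
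\item[(a)] $\sup\{|P(x)|:x\in G,\ Q(x)=t\}$, with $\sup\emptyset=0$;
\item[(b)] $\min_{c\in\R}\|P-c(Q-t)\|$, provided that $\deg P\le2$.
\end{itemize}
Then for every $\theta>0$, almost surely,
\[
\Pr\big(X\in G,\ |P(X)|<\theta M(Q(X))\ \big|\ Q(X)\big)\lesssim\theta^{1/(2D)}.
\]
\end{lemma}

\begin{proof}
Put $\alpha(u)=u^\top Au$. For $\alpha(u)\ne0$, define
\[
R_uz=z-\frac{\nabla Q(z)\cdot u}{\alpha(u)}\,u,\qquad F_z(u)=\alpha(u)^DP(R_uz).
\]
The map $R_u$ is an affine involution preserving both $Q$ and Lebesgue measure. The function $F_z$ extends to a homogeneous polynomial of degree $2D$. Let $G'=\{z\in\Omega:|\nabla Q(z)|\ge T^{-4}/2\}$. We first show that
\begin{equation}
\|F_z\|\gtrsim M(Q(z))\qquad(z\in G'). \label{eq:chart}
\end{equation}

Write $\nu=\nabla Q(z)$. The compression of $A$ to $\nu^\perp$ differs from $A$ by a matrix of rank at most two, so its operator norm is at least $s_3(A)\ge T^{-3}$. On $\nu^\perp$ we have $F_z=P(z)\alpha^D$. By (P3),
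\begin{equation}
|P(z)|\lesssim\|F_z\|\qquad(z\in G'). \label{eq:base}
\end{equation}

For (a), take $x\in G$ with $Q(x)=Q(z)$, and put $L(y)=\nu\cdot(y-z)$. Consider the quadratic form
\[
H(u)=\alpha(u)L(R_ux)=L(x)\alpha(u)-(\nabla Q(x)\cdot u)(\nu\cdot u).
\]
Its operator norm is at least $|L(x)|s_3(A)$, and also at least $|\nabla Q(x)||\nu|/2-|L(x)|$. Hence $\|H\|\gtrsim1$. By (P2), there is $u$ with $|u|\le T$, $|\alpha(u)|\gtrsim1$, $|H(u)|\gtrsim1$ and $|F_x(u)|\gtrsim\|F_x\|$. The point $y=R_ux$ then satisfies
\[
|y|\lesssim1,\qquad |L(y)|\gtrsim1,\qquad |P(y)|\gtrsim\|F_x\|.
\]
Since $Q(y)=Q(z)$, we have $\alpha(y-z)=-L(y)$ and $R_{y-z}z=y$. Consequently,
\[
\|F_z\|\gtrsim|F_z(y-z)|=|L(y)|^D|P(y)|\gtrsim\|F_x\|\gtrsim|P(x)|,
\]
where the last step is \eqref{eq:base} at $x$. This proves \eqref{eq:chart} in case (a).

For (b), subtracting a multiple of $Q-Q(z)$ from $P$ changes neither side of \eqref{eq:chart}. We may thus write $P(z+y)=P(z)+p\cdot y+\beta(y)$, where $p\perp\nu$ and $\beta$ is a quadratic form. Then
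\[
F_z(u)=\alpha(u)^{D-2}\Big[P(z)\alpha(u)^2+(\nu\cdot u)\big((\nu\cdot u)\beta(u)-\alpha(u)(p\cdot u)\big)\Big].
\]
By \eqref{eq:base} and (P2), the cubic $(\nu\cdot u)\beta(u)-\alpha(u)(p\cdot u)$ has norm $\lesssim\|F_z\|$. Restricting it to $\nu^\perp$ and using (P2) and (P3) gives $|p|\lesssim\|F_z\|$. Applying (P2) once more gives $\|\beta\|\lesssim\|F_z\|$. Hence $\|P\|\lesssim\|F_z\|$, which proves \eqref{eq:chart}.

Next, we claim that for each $z\in G$ and $u\sim\gamma$,
\begin{equation}
\Pr\big(|u|\le T,\ |R_uz-z|\le T^{-5}\big)\gtrsim1. \label{eq:near}
\end{equation}
Write $u=u'+s\nu/|\nu|$ with $u'\perp\nu$. By (P1), with probability at least $1/2$ we have $|u'|\le T/2$ and $|\alpha(u')|\ge T^{-4}$. Independently, $|s|\le T^{-12}$ with probability $\gtrsim1$. When these events occur, $|\alpha(u)|\ge T^{-4}/2$ and $|R_uz-z|\le10T^{-6}$, as claimed. On the event in \eqref{eq:near}, $R_uz$ lies in $G'$, and the Gaussian densities at $z$ and $R_uz$ differ by a factor of at most two.

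For a Borel set $I\subset\R$, let $W_I=\{z\in G:Q(z)\in I,\ |P(z)|<\theta M(Q(z))\}$. Integrate \eqref{eq:near} over $W_I$, and substitute $y=R_uz$ for each fixed $u$. This gives
\[
\gamma(W_I)\lesssim\int_{G'\cap\{Q\in I\}}\Pr_u\big(|F_y(u)|<T^{2D}\theta M(Q(y))\big)\,d\gamma(y)
\lesssim\theta^{1/(2D)}\gamma(Q\in I),
\]
by \eqref{eq:chart} and (P1). As $I$ is arbitrary, the lemma follows.
\end{proof}

\textbf{Clustering the neurons.} Let $f$ be as in Theorem \ref{thm:reduce}. We keep $f$ fixed and rewrite its formula on $\Omega$. If $Q_j$ has no zero in $\Omega$, its term is absorbed into $P_0$. Otherwise, scale $Q_j$ so that $\max\{s_1(A),|w|/\sqrt d\}=1$. The existence of a zero gives $|b|\le6T^2$, whence $\|Q_j\|\le7T^2$. After division by its norm, $Q_j$ is therefore normalized.

Join two remaining indices $i,j$ if $\min_\pm\|Q_i\pm Q_j\|<\delta$, and call the connected components \textit{clusters}. In each cluster $B$, select a member $Q_B$, with its sign chosen so that
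\[
p_B:=\gamma(Q_B>0)\le1/2.
\]
Choose the other signs along a spanning tree. Then, for $i\in B$,
\begin{equation}
\|Q_i-Q_B\|\le N\delta,\qquad \sup_\Omega|Q_i-Q_B|\le T^3\delta. \label{eq:cluster}
\end{equation}
A sign change only alters $P_0$ and the sign of $P_i$. Thus, at every point of $\Omega$ where no $Q_i$ vanishes,
\begin{equation}
f=P_0+\sum_B\sum_{i\in B}P_i\one\{Q_i>0\}. \label{eq:rewrite}
\end{equation}
Define
\[
S_B=\sum_{i\in B}P_i,\qquad J_B=\{|Q_B|\le T^{12}\delta\},\qquad q_B=\gamma(J_B).
\]
By (P1), $q_B\lesssim\delta^{1/2}$. Call $B$ \textit{heavy} if $q_B\ge q_0:=\delta^{4D+5}$, and \textit{light} otherwise. We choose $k_0$ so that $T^{-k_0}\le q_0^3$.

\begin{lemma}\label{lem:jump}
Every heavy cluster satisfies
\[
\|S_B\|\lesssim\delta^{-2D}q_B^{-1/2},\qquad \|S_B\one_{J_B}\|_1\lesssim\delta^{1/4}.
\]
\end{lemma}

\begin{proof}
Write $Q=Q_B$ and $G=G(Q)$.

(i) \textit{Separating $B$ from the other clusters.} For $i\in B$ and $j\notin B$, let $V_{ij}=Q_j-\langle Q_j,Q_i\rangle Q_i$. The definition of clusters gives $\|V_{ij}\|\ge\delta/2$. If $|t|\le T^{12}\delta$, then $\|(Q-t)-Q_i\|\le1/10$. Since $V_{ij}\perp Q_i$, its distance from the span of $Q-t$ is at least $\|V_{ij}\|/2$. By Lemma \ref{lem:level}(b) and a union bound, there is $\theta=T^{-C}$, with $C$ independent of $a,k_0,T_0$, such that
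\[
U=\{z\in G\cap J_B:\ |V_{ij}(z)|\ge\theta\|V_{ij}\|\text{ for all }i\in B,\ j\notin B\}
\]
satisfies
\begin{equation}
\Pr(X\in G\setminus U\mid Q(X)=t)\le1/8\qquad\text{for almost every level }|t|\le T^{12}\delta. \label{eq:U}
\end{equation}

(ii) \textit{Reading the jump on an arc.} Fix $z\in U$. Call $h$ admissible if $|h|\le T$ and $|\nabla Q(z)\cdot h|\ge T^{-4}/10$. A Gaussian $h$ is admissible with probability at least $0.9$. For such $h$, consider $z(s)=z\cos s+h\sin s$, and put $r=T^{17}\delta$.

By \eqref{eq:size} and \eqref{eq:cluster}, for $i\in B$ and $|s|\le2r$,
\[
|Q_i(z(s))-s\,\nabla Q(z)\cdot h|\le T^{12}\delta+T^3\delta+24T^2r^2<rT^{-4}/10.
\]
So all members of $B$ have one common sign on $[-2r,-r]$, and the opposite sign on $[r,2r]$. Also, \eqref{eq:size} gives $|V_{ij}(z(s))|\ge\theta\|V_{ij}\|/2\ge\theta\delta/4$ for $|s|\le2r$. At a zero of $Q_i$, we have $Q_j=V_{ij}$. Hence each zero $s\in(-r,r)$ of a member of $B$ is at distance at least
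\[
\ell:=\theta\delta/(48T^2)
\]
from every zero of a non-member. Note that $\ell\le r\lesssim\ell$.

The members of $B$ have at most $4N$ zeros in $(-r,r)$. Group them into maximal runs with consecutive gaps less than $\ell$. No non-member vanishes within a run, and no $Q_j$ at all vanishes on the two open intervals of length $\ell$ adjacent to it. By \eqref{eq:rewrite}, $f(z(s))$ agrees on the left and right intervals with trigonometric polynomials $\pi_-$ and $\pi_+$ of degree at most $D$. Their difference is $\pi_+(s)-\pi_-(s)=\sum_{i\in B}e_iP_i(z(s))$, where $e_i$ is the change of $\one\{Q_i>0\}$ across the run. Summed over all runs, this change is the same number $\pm1$ for every $i\in B$. Therefore, for all real $s$,
\begin{equation}
\pm S_B(z(s))=\sum_{\rm runs}\big(\pi_+(s)-\pi_-(s)\big). \label{eq:runs}
\end{equation}

A trigonometric polynomial $p$ of degree at most $D$ satisfies, for any interval $I$ of length $\ell\le1$,
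\[
|p(s)|\le C_D\big(1+\operatorname{dist}(s,I)/\ell\big)^{2D}\,\frac1\ell\int_I|p|.
\]
To see this, divide $I$ into $4D+1$ equal parts and choose a minimizer of $|p|$ in every other part. Then apply Lagrange interpolation at these $2D+1$ points to $e^{iDs}p(s)$, as a polynomial in $e^{is}$.

Set $\Phi(z,h)=\frac1{4r}\int_{-2r}^{2r}|f(z(s))|\,ds$. Evaluating \eqref{eq:runs} at $s=0$ and $s=\pi/2$ gives
\[
|S_B(z)|\lesssim\Phi(z,h),\qquad |S_B(h)|\lesssim\delta^{-2D}\Phi(z,h).
\]
Define $\Phi(z)=\E_{h\sim\gamma}\Phi(z,h)$ for all $z\in\R^d$. Jensen's inequality gives $\|\Phi\|\le\|f\|\le1$. For $z\in U$, with probability at least $0.4$ the vector $h$ is admissible and $\Phi(z,h)\le2\Phi(z)$. Using (P1), we obtain
\begin{equation}
|S_B(z)|\lesssim\Phi(z),\qquad \|S_B\|\lesssim\delta^{-2D}\Phi(z)\qquad(z\in U). \label{eq:read}
\end{equation}

(iii) \textit{Averaging over levels.} Call a level $|t|\le T^{12}\delta$ regular if $\Pr(X\notin G\mid Q(X)=t)\le1/4$. By \eqref{eq:good}, the other levels in $J_B$ carry measure at most $4T^{-k_0}$. On almost every regular level, \eqref{eq:U} shows that $U$ has conditional probability at least $5/8$. Hence $\gamma(U)\ge q_B/2$, and some $z\in U$ has $\Phi(z)^2\le2/q_B$. The first assertion follows from \eqref{eq:read}.

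For the second, let $M(t)$ be as in Lemma \ref{lem:level}(a) with $P=S_B$. On almost every regular level, with conditional probability at least $1/2$, we have both $X\in U$ and $|S_B(X)|\gtrsim M(t)$. By \eqref{eq:read},
\[
M(t)\lesssim\E[\Phi(X)\mid Q(X)=t].
\]
The integral of $|S_B|$ over the points of $G$ on regular levels is thus $\lesssim\|\Phi\one_{J_B}\|_1\le q_B^{1/2}\lesssim\delta^{1/4}$. The rest of $J_B$ has measure at most $5q_0^3$. It contributes at most $(5q_0^3)^{1/2}\|S_B\|\lesssim q_0\delta^{-2D}\le\delta$.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem} \ref{thm:reduce}]
Define
\[
\tilde f=P_0+\sum_{B\ \rm heavy}S_B\one\{Q_B>0\},\qquad
E=\bigcup_{B\ \rm heavy}\{|Q_B|\le T^3\delta\},
\]
\[
W=\{|x|>T\}\cup\bigcup_BG(Q_B)^c\cup\bigcup_{B\ \rm light}\{Q_B\ge-T^3\delta\}.
\]
By \eqref{eq:cluster} and \eqref{eq:rewrite}, $f=\tilde f$ outside $E\cup W$. Moreover, $\gamma(E)\lesssim\delta^{1/2}$.

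(i) \textit{The coefficients and the error on $W$.} The Gaussian isoperimetric inequality \cite{borell} states that half-spaces minimize the measure of the $\delta$-neighborhood among sets of given measure. In particular, passing to the $\delta$-neighborhood of a set of measure $p\le1/2$ adds measure at least $c\delta p$, for $\delta\le1$. Apply this to $\{Q_B>0\}$. The added points of length at most $T$ lie in $J_B$ by \eqref{eq:size}, so
\[
c\,\delta p_B\le q_B+T^{-k_0}.
\]
For light clusters, this and \eqref{eq:good} give $\gamma(W)\lesssim q_0/\delta=\delta^{4D+4}$. For heavy clusters, split at $|x|=T$ and use (P3), H\"older's inequality and Lemma \ref{lem:jump} to obtain
\[
\|S_B\one\{Q_B>0\}\|\lesssim\|S_B\|\big(p_B^{1/2}+T^{-k_0}\big)\lesssim\delta^{-2D-1/2}.
\]
The complement of $E\cup W$ has measure at least $1/2$, and there $P_0$ equals $f$ minus the sum of these terms. Markov's inequality and (P1) give $\|P_0\|\lesssim\delta^{-2D-1/2}$. Hence $\|f-\tilde f\|\lesssim\delta^{-2D-1/2}$, and by Cauchy--Schwarz,
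\begin{equation}
\|(f-\tilde f)\one_W\|_1\lesssim\delta. \label{eq:W}
\end{equation}

(ii) \textit{The error on $E$.} Let $v=(f-\tilde f)\one_{W^c}$, which is supported in $E\setminus W$. Put $\eta=T^9\delta$, and define
\[
\sum_{l=0}^{2D+1}c_l\zeta^l=\prod_{n=-D}^D(1-e^{-in\eta}\zeta),\qquad
\Delta u(x,h)=\sum_{l=0}^{2D+1}c_l\,u(x(l\eta)).
\]
Then $c_0=1$ and $\sum_l|c_l|\le2^{2D+1}$. The operator $\Delta$ annihilates $\PD$, because restrictions to arcs are trigonometric polynomials of degree at most $D$.

Fix $x\notin W$, a cluster $B$, and $1\le l\le2D+1$. For $|h|\le T$, the value $Q_B(x(l\eta))$ is within $\delta$ of $Q_B(x)+l\eta\nabla Q_B(x)\cdot h$. For $h\sim\gamma$, the latter is Gaussian with standard deviation at least $T^5\delta$, so it lies in $[-2T^3\delta,2T^3\delta]$ with probability at most $2T^{-2}$. By a union bound, with probability at least $1/2$ we have $|h|\le T$ and $x(l\eta)\notin E$ for all $1\le l\le2D+1$. In that case $\Delta v(x,h)=v(x)$. Therefore, for independent Gaussian $x,h$,
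\[
\|v\|_1\le2\,\E\big[\one_{\mathcal A}|\Delta v|\big],\qquad \mathcal A=\{x\in E,\ |x|\le T,\ |h|\le T\}.
\]
Substitute $v=f-(f-\tilde f)\one_W-\tilde f$. The first term contributes $\lesssim\gamma(E)^{1/2}\|f\|\lesssim\delta^{1/4}$. The second contributes $\lesssim\delta$ by \eqref{eq:W}.

In the third, $\Delta P_0=0$. Also, $\Delta(S_B\one\{Q_B>0\})=0$ unless the indicator takes both values at the points $x(l\eta)$. On $\mathcal A$, the values of $Q_B$ at these points differ by at most $12T^2(2D+1)\eta\le T^{12}\delta$, so in that case all the points lie in $J_B$. The third term thus contributes $\lesssim\sum_{B\ \rm heavy}\|S_B\one_{J_B}\|_1\lesssim\delta^{1/4}$, by Lemma \ref{lem:jump}.

Altogether, $\|f-\tilde f\|_1\le T^C\delta^{1/4}$ with $C$ independent of $a$. For large $a$, this is at most $1/T\le\epsilon$. With $a$ fixed, $\|P_0\|$ and the $\|S_B\|$ of heavy clusters are bounded by fixed powers of $T$. Undoing the sign changes puts $\tilde f$ in the required form.
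\end{proof}

It remains to estimate a single term. From now on, write $\Gamma=(1+\kappa^2\lambda^2/d)^{k/16}$.

\begin{lemma}\label{lem:corr}
Let $Q$ be $(k,\kappa)$-curved with $k\ge4D+8$, and let $\lambda\ge1$ and $S\in\PD$. For a constant $C$ depending only on $D$,
\[
\big|\E[Se^{i\lambda X_1}]\big|+\big|\E[S\one\{Q>0\}e^{i\lambda X_1}]\big|\le(d\lambda/\kappa)^C\,\Gamma^{-1}\|S\|.
\]
\end{lemma}

\begin{proof}
Let $K$ denote quantities bounded by $(d\lambda/\kappa)^C$. Scale so that $\|S\|=1$ and $s_k(A)=1$. Then $s_1(A)\le1/\kappa$ and $|w|\le\sqrt d/\kappa$, and $Q_0=Q-b$ has $\|Q_0\|\le K$. Put
\[
I(t)=\E\big[S(X)e^{i(tQ_0(X)+\lambda X_1)}\big].
\]
Let $\mu_j$ be the eigenvalues of $A$, let $\xi_j$ be the coordinates of $\xi=tw+\lambda e_1$ in an eigenbasis, and let $\theta_j=(1-2it\mu_j)^{-1/2}$. For a standard normal $Z$ and a polynomial $p$, completing the square gives
\[
\E\big[p(Z)e^{it\mu_jZ^2+i\xi_jZ}\big]=\theta_je^{-\theta_j^2\xi_j^2/2}\,\E\,p(i\theta_j^2\xi_j+\theta_jZ).
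\]
Apply this to each monomial of $S$. Since $|\theta_j|\le1$, (P3) yields
\[
|I(t)|\le K(1+|t|)^D\prod_j(1+4t^2\mu_j^2)^{-1/4}\exp\Big(-\sum_j\frac{\xi_j^2}{2(1+4t^2\mu_j^2)}\Big).
\]

Set $\Lambda=\kappa\lambda/\sqrt d$ and $\tau=\frac12\min\{\Lambda,\sqrt\Lambda\}$, so that $\tau,1/\tau\le K$. If $|t|\le\tau$, then $|\xi|\ge\lambda/2$ and $1+4t^2\mu_j^2\le(1+\Lambda)/\kappa^2$. The exponential factor is then at most $\exp(-d\Lambda^2/(8+8\Lambda))\le1/\Gamma$, because $\Lambda^2/(1+\Lambda)\ge\frac12\log(1+\Lambda^2)$. If $|t|\ge\tau$, the product is at most $(1+4t^2)^{-k/4}\le(1+4t^2)^{-k/8}/\Gamma$, because $1+4\tau^2\ge(1+\Lambda^2)^{1/2}$. As $k/4\ge D+2$, the two estimates give
\begin{equation}
|I(t)|\le\frac{K}{\Gamma(1+t^2)}\qquad(t\in\R). \label{eq:I}
\end{equation}
The case $t=0$ bounds the first expectation.

For the second, use
\[
\one\{Q>0\}=\frac12+\frac1\pi\lim_{R\to\infty}\int_0^R\frac{\sin(tQ)}t\,dt\qquad(Q\ne0).
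\]
The partial integrals are bounded by $2$, so the limit commutes with the expectation. On $0<t<1/\Gamma$, we have $|\sin(tQ)-\sin(tb)|\le t|Q_0|$, and this range contributes at most $2|I(0)|+\|Q_0\|/\Gamma$. The remaining range contributes at most
\[
\int_{1/\Gamma}^\infty\big(|I(t)|+|I(-t)|\big)\frac{dt}t\le\frac{K(1+\log\Gamma)}\Gamma.
\]
Finally, $\log\Gamma\le\lambda^2$.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem} \ref{thm:core}]
Let $t_1,\dots,t_m$ be the breakpoints of $\sigma$, where we may assume $m\ge1$. Let $D\ge2$ be at least twice the degree of every piece. Almost everywhere, $\sigma(Q)$ is an element of $\PD$ plus a sum of terms $P\one\{Q-t_l>0\}$ with $P\in\PD$. Each $Q-t_l$ is $(k,\kappa)$-curved. Take $k_\sigma=\max\{k_0,4D+8\}$.

We may assume that $\|f_2\|=1$ and $\rho:=|\E[f_2e^{i\lambda X_1}]|>0$. Apply Theorem \ref{thm:reduce} with $mN$ terms and $\epsilon=\rho/2$, and then apply Lemma \ref{lem:corr} to each resulting term. We obtain
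\[
\frac\rho2\le(mN+1)\Big(\frac{2mNd}{\kappa\rho}\Big)^C\Big(\frac{d\lambda}\kappa\Big)^C\frac1\Gamma.
\]
Thus $\Gamma\le(Nd\lambda/(\kappa\rho))^{C'}$, with $C'$ depending only on $\sigma$. This is the assertion with $c_\sigma=1/(16C')$.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem} \ref{thm:main}]
The function $\psi$ is continuous, compactly supported and piecewise linear, with $2\lceil10\lambda/\pi\rceil+2\le7\lambda$ breakpoints. It is a linear combination of one ReLU per breakpoint, which proves item 3.

Let $Z$ be $X_1$ or $Y(X)$. Both have mean $0$ and variance $1$. Their characteristic functions have moduli $e^{-s^2/2}$ and $(1+2s^2/d)^{-d/4}$, each at most $(1+s^2/2)^{-1}$. The Fourier series
\[
\tri(t)=\frac8{\pi^2}\sum_{n\ge0}\frac{(-1)^n\sin((2n+1)t)}{(2n+1)^2}
\]
shows that $\tri(t)\sin t=4/\pi^2+\sum_{n\ge1}b_n\cos(2nt)$, with $\sum|b_n|\le1$. Since $\lambda\ge20$ and $\Pr(|Z|>10)\le0.01$,
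\[
\E[\psi(Z)\sin\lambda Z]\ge\frac4{\pi^2}-\frac1{801}-0.01\ge0.39,\qquad \|\sin\lambda Z\|\le0.71.
\]
The other summand of $g$ is orthogonal to $\sin\lambda Z$ by parity. Hence every $f$ with $\|f-g\|\le1/2$ satisfies
\begin{equation}
\|f\|\le2.5,\qquad \E[f(X)\sin\lambda Z]\ge0.035. \label{eq:test}
\end{equation}
Taking $Z=Y(X)$ and applying Theorem \ref{thm:radial} proves item 1.

For item 2, let $f$ be $f_2$ plus an even function, and take $Z=X_1$. The odd part of $f$ still satisfies \eqref{eq:test}. It equals $(f_2(x)-f_2(-x))/2$, a $(k,\kappa)$-curved network of width $2N$. Theorem \ref{thm:core} finishes the proof.
\end{proof}

\textbf{Remark 2.} Even one conventional neuron is hard at inverse polynomial accuracy. Integration by parts gives
\[
\E[\relu(X_1)e^{i\lambda X_1}]=-(2\pi)^{-1/2}\lambda^{-2}+O(\lambda^{-3}).
\]
Take $\lambda=\sqrt d/\kappa$ with $d$ large, and let $f_2$ be as in Theorem \ref{thm:core}. If $\|f_2-\relu(x_1)\|\le\kappa^2/(6d)$, then $\|f_2\|\le1$ and $|\E[f_2e^{i\lambda X_1}]|\ge1/(6\lambda^2)$. Therefore $N\ge\frac16\kappa^4d^{-5/2}\,2^{c_\sigma k}$.

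\section{Ablation Study}\label{sec:ablation}

We now vary the hypotheses of item 2 of Theorem \ref{thm:main} one at a time.

\textbf{The strength of the curvature.} The polynomial $Q=x_1+\kappa(|x|^2-d)/\sqrt d$ is $(d,\kappa)$-curved, and $\|\psi(Q)-g_{ip}\|\le\lambda\|Q-x_1\|=\sqrt2\,\kappa\lambda$. So $14\lambda$ curved ReLU neurons reach squared error $1/4$ when $\kappa\lambda\le1/3$. In comparison, for $k=d$ and $\kappa\lambda\le\sqrt d$, our lower bound is $\frac{c\kappa}{d\lambda}e^{\Omega(\kappa^2\lambda^2)}$. A dependence on the product $\kappa\lambda$ is thus necessary.

\textbf{The number of curved directions.} For large $\lambda$, the exponent is optimal in both $k$ and $\lambda$.

\begin{proposition}
There is a universal $k_1$ such that, for $k_1\le k\le d\le\lambda$, the least width of a $(k,1/4)$-curved ReLU network $f_2$ with $\|f_2-g\|^2\le1/4$ is $\lambda^{\Theta(k)}$.
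\end{proposition}

\begin{proof}
Theorem \ref{thm:main} gives the lower bound $\frac c4\lambda^{-2}(\lambda/16)^{c_\sigma k}=\lambda^{\Omega(k)}$.

For the upper bound, let $y$ consist of the first $k$ coordinates of $x$. Let $z$ be uniform on the ball of radius $2\sqrt k$ in $\R^k$, and put $\rho=1/(10\lambda)$ and $V=(2\sqrt k/\rho)^k$. The function
\[
u(y)=V\,\E_z\big[\psi(z_1)\one\{|y-z|<\rho\}\big]
\]
is bounded by $1$. For $|y|^2\le2k$, it is the average of $\psi(z_1)$ over the ball of radius $\rho$ about $y$, so it is within $0.1$ of $\psi(y_1)$. The remaining points have measure at most $2/k$. Thus $\|u-g_{ip}\|\le0.2$ for $k\ge300$.

Replacing $\E_z$ by an average of $n=\lceil100V^2\rceil$ independent samples gives expected squared error at most $V^2/n\le0.01$. Fix a sample with squared error at most $0.01$. With $Q=\rho^2-|y-z|^2$, each indicator is the $L_2(\gamma)$ limit of $(\relu(Q)-\relu(Q-\eta))/\eta$ as $\eta\downarrow0$, and $Q$ is $(k,1/4)$-curved. Adding the neurons for $g_r$ gives width at most $2n+7\lambda=\lambda^{O(k)}$.
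\end{proof}

\textbf{The activation function.} The next result shows that, among activations with finitely many $C^\infty$ pieces, item 2 holds exactly for the piecewise polynomial ones. For the others, a narrow network succeeds, but it must cancel very large terms.

\begin{proposition}
\begin{enumerate}
\item Suppose that $\sigma$ is $C^\infty$ and not a polynomial on some open interval. For $0<\epsilon\le1$, there is a $(d,1)$-curved network $f_2$ of width $O((\lambda/\epsilon)^6)$ with $\|f_2-g\|\le\epsilon$.
\item For any activation and $k\ge16$, a $(k,\kappa)$-curved network with $\|f_2-g\|^2\le1/4$ satisfies
\[
|a_0|+\sum_j\|a_j\sigma(Q_j)\|\ge(d\lambda/\kappa)^{-C}\,\Gamma^{1/6},
\]
where $C$ is universal.
\end{enumerate}
\end{proposition}

\begin{proof}
For each $l\ge1$, choose $b$ in the interval with $\sigma^{(l)}(b)\ne0$. As $\eta\downarrow0$,
\[
\eta^{-l}\sum_{j=0}^l(-1)^{l-j}\binom lj\sigma(b+j\eta Q)\longrightarrow\sigma^{(l)}(b)\,Q^l.
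\]
Where $\eta|Q|$ is below a small constant, the left side is $O(|Q|^l)$. Elsewhere, $\eta^{-l}=O(|Q|^l)$ and $\sigma$ grows polynomially. Dominated convergence therefore shows that $Q^l$ is an $L_2(\gamma)$ limit of networks of width $l$.

Let $n=\lceil(6\lambda/\epsilon)^2\rceil$. Since $\|\nabla g\|\le3\lambda$, the projection of $g$ onto $\mathcal P_n$ is within $\epsilon/2$ of $g$. It is a polynomial in $x_1$ plus a polynomial in $|x|^2$. The quadratics $Q_j=n|x|^2+jx_1$, $0\le j\le n$, are $(d,1)$-curved, and
\[
x_1^l=\frac1{l!}\sum_{j=0}^l(-1)^{l-j}\binom ljQ_j^l\qquad(l\le n).
\]
So the projection is a linear combination of the $O(n^2)$ powers $Q_j^l$ with $j,l\le n$, and $O(n^3)$ neurons suffice. This proves item 1.

For item 2, scale $Q$ as in Lemma \ref{lem:corr}, take $S=1$ and $D=2$, and let $\phi=\E[e^{i\lambda X_1}\mid Q(X)]$. The complex measure $B\mapsto\E[e^{i\lambda X_1}\one\{Q_0\in B\}]$ has total variation $\|\phi\|_1$. By \eqref{eq:I} and Fourier inversion, its density is bounded by $K/\Gamma$. Chebyshev's inequality gives, for every $R>0$,
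\[
\|\phi\|^2\le\|\phi\|_1\le2RK/\Gamma+\|Q_0\|^2/R^2.
\]
With $R=\Gamma^{1/3}$, we get $|\E[u(Q)e^{i\lambda X_1}]|\le K\Gamma^{-1/6}\|u(Q)\|$ for every square-integrable $u(Q)$. Sum over the neurons and the constant term, and apply \eqref{eq:test}.
\end{proof}

\section{Conclusions}

We have separated heterogeneous networks from conventional networks and from networks of general curved quadratic neurons, under Gaussian inputs and with no bound on the weights. On the quadratic side, we have identified the optimal order of the exponent for rapidly oscillating targets, as well as the piecewise smooth activations for which the lower bound holds. Like the theorem of \cite{liao}, these results concern one hidden layer. Deeper networks remain to be studied, as does coefficient reduction for quadrics arbitrarily close to low rank.

\begin{thebibliography}{99}
\bibitem{fan18} F. Fan, W. Cong, and G. Wang, ``A new type of neurons for machine learning,'' \textit{Int. J. Numer. Methods Biomed. Eng.}, vol. 34, 2018.
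\bibitem{liao} J.-X. Liao, B.-J. Hou, H.-C. Dong, H. Zhang, X. Zhang, J. Sun, S. Zhang, and F.-L. Fan, ``Quadratic neuron-empowered heterogeneous autoencoder for unsupervised anomaly detection,'' arXiv:2204.01707.
\bibitem{es} R. Eldan and O. Shamir, ``The power of depth for feedforward neural networks,'' in \textit{COLT}, 2016.
\bibitem{fan20} F. Fan, J. Xiong, and G. Wang, ``Universal approximation with quadratic deep networks,'' \textit{Neural Networks}, vol. 124, 2020.
\bibitem{daniely} A. Daniely, ``Depth separation for neural networks,'' in \textit{COLT}, 2017.
\bibitem{srv} I. Safran, D. Reichman, and P. Valiant, ``Depth separations in neural networks: Separating the dimension from the accuracy,'' in \textit{COLT}, 2025.
\bibitem{safran} I. Safran, ``Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks,'' arXiv:2608.23877.
\bibitem{zr} Z. Zhu and J. Ren, ``Depth separation and sharp approximation bounds under product distributions,'' arXiv:2612.41251.
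\bibitem{bgo} C. Bortolotto, F. Ganacim, and R. I. Oliveira, ``Depth separation for neural networks under Gaussian measure,'' arXiv:2610.28800.
\bibitem{hajnal} A. Hajnal, W. Maass, P. Pudl\'ak, M. Szegedy, and G. Tur\'an, ``Threshold circuits of bounded depth,'' \textit{J. Comput. Syst. Sci.}, vol. 46, 1993.
\bibitem{vs} G. Vardi and O. Shamir, ``Neural networks with small weights and depth-separation barriers,'' in \textit{NeurIPS}, 2020.
\bibitem{kane} D. M. Kane, ``The correct exponent for the Gotsman--Linial conjecture,'' arXiv:1210.1283.
\bibitem{cw} A. Carbery and J. Wright, ``Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$,'' \textit{Math. Res. Lett.}, vol. 8, 2001.
\bibitem{borell} C. Borell, ``The Brunn--Minkowski inequality in Gauss space,'' \textit{Invent. Math.}, vol. 30, 1975.
\end{thebibliography}

\end{document}
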